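# Sample Complexity of Group Map Estimation and Region Selection under Non-Rigid Registration Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

In the spatial uncertainty model of Keller's thesis, each subject's image is a noisy copy of a group map, warped by an unobserved registration error. We determine how fast the map, its regional means and the set of active regions can be learned from $n$ subjects when these errors follow the bending-energy (thin-plate) Gaussian field, in dimension two or three. At every fixed noise level, and for a Gaussian prior of smoothness $\alpha\in(0,1)$ on the map, each of the three Bayes risks equals

$$\exp\left(-\Theta\left(\sqrt{\log n\,\log\log n}\right)\right).$$

No procedure therefore converges at a polynomial rate, even for typical maps. Modeling the deformations still gains more than any power of $\log n$ over procedures based on the average image.

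The lower bound follows from an entropy theorem: $n$ images carry only $n^{o(1)}$ bits about the map. It holds in every dimension and for every $\alpha>0$. It also holds for a law of $C^1$ diffeomorphisms arbitrarily close to the identity.

## Notations

| Symbol | Meaning |
|---|---|
| $\mathcal V=(\mathbb R/\mathbb Z)^D$ | search volume, with distance $\lvert x-y\rvert$ |
| $\mathrm e(t)$, $\langle k\rangle$ | $e^{2\pi it}$ and $(1+\lvert k\rvert^2)^{1/2}$ |
| $\lVert f\rVert_{(\vartheta)}^2$ | squared Sobolev norm $\sum_{k\in\mathbb Z^D}\langle k\rangle^{2\vartheta}\lvert\hat f(k)\rvert^2$ |
| $\lVert f\rVert_{C^\beta}$ | supremum norm plus Hölder seminorm |
| $\lVert Z\rVert_q$ | $L^q$ norm of a random variable |
| $d_{TV}$, $I(\cdot\,;\cdot)$ | total variation distance, mutual information |
| $L$, $\lambda_n$ | $\log n$ and $\sqrt{\log n\,\log\log n}$ |
| $c,C$ | positive constants independent of $n$, which may change from line to line |

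All bounds are stated for $n$ large enough.

## 1. Introduction

### 1.1 Context and objectives

A group study compares brain images after registering them to a common template. Registration is imperfect, so averaging spreads activations across the borders between regions. Keller [Kel10] proposed to treat the residual errors as hidden random fields, integrate them out, and select active regions by minimizing a Bayes risk.

His guarantee for this model is posterior consistency on a fixed voxel grid, obtained from Doob's theorem. It gives no rate. His simulations use smooth splines with a single length scale, and show that estimation deteriorates as the deformations become less regular. He also points out that the regularity of real registration errors is unknown.

This leaves a quantitative question. When registration errors occur at every scale, how many subjects are needed to undo them, and how much does modeling them gain?

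We answer it for the Gaussian field associated with bending energy, a standard regularizer in image registration [Boo89, KM94, AF99, Rue99]. The number of subjects needed to bring the Bayes risk down to $\varepsilon$ is

$$\exp\left(\Theta\left(\frac{\log^2(1/\varepsilon)}{\log\log(1/\varepsilon)}\right)\right).$$

Procedures based on the average image need at least $\exp(\varepsilon^{-c})$ subjects.

### 1.2 Organization and main contributions

- Section 2 reviews earlier results and identifies the ideas we borrow.
- Section 3 defines the observation model, the deformation fields and the three risks.
- Section 4 states the results. Theorem 1 bounds the information in a sample, and Theorem 2 derives lower bounds for all procedures. Theorem 3 gives matching upper bounds. Proposition 4 treats the average image.
- Section 5 summarizes the results and their limits. The proofs are in Appendices A to D.

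## 2. Estimating a deformed template: existing approaches

### 2.1 Available guarantees and their limits

**Parametric models.** Allassonnière, Amit and Trouvé [AAT07] and Keller [Kel10] prove consistency for finite-dimensional templates. Estimators that register and then average can be inconsistent, even for isometric deformations [DPA17].

**Random shifts.** The closest nonparametric results concern translations. Bigot and Gadat [BG10] relate the problem to deconvolution. Bontemps and Gadat [BG13] obtain logarithmic posterior rates and minimax lower bounds when the shift law is unknown. Higher moments do much better on generic signals [PWB+19]. In particular, Al-Ghattas et al. [ALSS25] obtain polynomial rates when the Fourier transform decays like a power. Hirn and Little [HL19] add one global dilation.

These nonparametric results concern deformations with finitely many parameters. We know of no published rate, at fixed noise, for the fields considered here.

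**Trace reconstruction.** In this discrete analogue, a binary string is observed through random deletions. For worst-case strings, a quasipolynomial upper bound [BVW26] and a superpolynomial lower bound [OAI26] were announced in 2026. Random strings need only subpolynomially many traces when the deletion probability is below $1/2$ [PZ17]. In our problem, typical maps already require superpolynomially many images.

### 2.2 Ideas taken from earlier work

Comparing Gaussian mixtures through their moments is standard [GV01, APS18, BNR20]. Organizing a multipoint function along a spanning tree is classical in renormalization [Riv91]. The tree statistics of Appendix B resemble Mallat's scattering coefficients [Mal12].

Locating oneself by a rare local pattern comes from scenery and trace reconstruction [MR03, PZ17]. We also use reweighting by a high even power of a linear form [BKS15], the resolving power of positivity [DJHS92], and minimum distance estimation [Yat85].

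## 3. Modeling spatial uncertainty at all scales

### 3.1 Observation model

We use the white noise version of Keller's model. For $i=1,\dots,n$ and $f\in L^2(\mathcal V)$, we observe

$$Y_i(f)=\int_{\mathcal V} f(v)\,\mu(\varphi_i(v))\,dv+\sigma W_i(f),\qquad \varphi_i(v)=v+u_i(v).$$

The $W_i$ are standard white noises, and the $u_i:\mathcal V\to\mathbb R^D$ are copies of a random field $u$. All are independent. The level $\sigma>0$ and the law of $u$ are fixed and known. We write $P_\mu$ for the law of one image and $Y$ for the sample.

### 3.2 Deformation field models

**Model G$(s)$.** The coordinates of $u$ are independent centered Gaussian fields with covariance

$$\sum_k a_k\,\mathrm e(k\cdot(v-w)),\qquad a_k=a_{-k}\asymp\langle k\rangle^{-2s}.$$

We always assume that $H=s-D/2\in(0,1]$.

The bending energy $\int|\Delta u|^2$, with a zeroth-order term added to make the law proper, gives $s=2$. Thus $H=1$ for two-dimensional images and $H=1/2$ for volumes.

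**Model C.** The preceding fields can fold. To show that folding is not the cause of the lower bound, we also consider control points at every dyadic scale.

Let $\psi\ge0$ be smooth and supported in $[-1,1]^D$, with $\sum_{l\in\mathbb Z^D}\psi(\cdot-l)=1$. Let $\psi_{j,l}$ be the periodization of $\psi(2^j\cdot-l)$, and put

$$u(v)=\epsilon_0\sum_{j\ge2}j^{-2}2^{-j}\sum_{l\in\{0,\dots,2^j-1\}^D}w_{j,l}\,\psi_{j,l}(v-U).$$

Here $U$ is uniform on $\mathcal V$. The coordinates of the $w_{j,l}$ are i.i.d., independent of $U$, symmetric and bounded. Their characteristic function is at most $Ce^{-c|t|^{1/2}}$ in modulus. The density proportional to $e^{-1/(1-x^2)}$ on $(-1,1)$ is an example.

Since $\|u\|_{C^1}\le C\epsilon_0$, the map $\varphi$ is a $C^1$ diffeomorphism when $\epsilon_0>0$ is small. In this model we set $H=1$.

### 3.3 Prior specification and regional risks

Under the prior $\Pi$, the map $\mu$ is a centered stationary Gaussian field with spectral weights $\nu_k^2\asymp\langle k\rangle^{-2\alpha-D}$, where $\alpha>0$. Fix $0<\beta<\min(\alpha,1)$ and set

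$$\mathcal B=\{\mu:\|\mu\|_{C^\beta}\le R\},\qquad R=A\sqrt L.$$

By Fernique's theorem, we can choose $A$ so that $\Pi(\mathcal B^c)\le1/n$.

Let $\mathcal V_1,\dots,\mathcal V_N$, with $N\ge2$, be a fixed parcellation into regions of positive volume. We assume that $|\mathcal V_j\,\triangle\,(\mathcal V_j+y)|\le C|y|$, which holds for finite unions of voxels. For a fixed baseline $\eta_0\in\mathbb R$, the regional means and activation indicators are

$$\eta_j=\frac1{|\mathcal V_j|}\int_{\mathcal V_j}\mu,\qquad \gamma_j=\mathbf 1\{\eta_j>\eta_0\}.$$

The three Bayes risks are

$$\mathcal R_n^{\rm map}=\inf\mathbb E\|\tilde\mu-\mu\|_{L^2}^2,\qquad
\mathcal R_n^{\rm reg}=\inf\sum_j\mathbb E(\tilde\eta_j-\eta_j)^2,\qquad
\mathcal R_n^{\rm sel}=\inf\sum_j\mathbb P(\tilde\gamma_j\ne\gamma_j).$$

The infima range over all measurable functions of $Y$. The last risk counts false positive and false negative regions, as does the criterion in [Kel10].

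## 4. Bayes risk under spatial uncertainty

### 4.1 Information contained in a sample

The first result involves no prior.

**Theorem 1 (Entropy of the sampling laws).** *Assume Model G$(s)$ or Model C, in any dimension. For every $\beta\in(0,1)$ and $A>0$, there is a measurable map $Q$ from $\mathcal B$ to a set with at most $\exp(e^{C\lambda_n})$ elements such that*

$$Q(\mu)=Q(\mu')\quad\Longrightarrow\quad d_{TV}\big(P_\mu^{\otimes n},P_{\mu'}^{\otimes n}\big)\le 1/n.$$

The proof is in Appendix B. Recording the frequencies of $\mu$ below $K$ takes about $K^D$ numbers. Higher frequencies have small amplitude, so only moments containing at most $m\asymp L/\log K$ of them are visible. Because the deformation blurs relative positions at every scale, these moments are determined by $K^DL^{Cm}$ statistics indexed by trees. The count is smallest when $\log K\asymp\lambda_n$.

### 4.2 Limits of all procedures

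**Theorem 2 (Lower bounds).** *Assume Model G$(s)$ or Model C, and let $\alpha>0$. Each of the three Bayes risks is at least $e^{-C\lambda_n}$. For the regional risks, this holds for each region separately. Moreover, every estimator satisfies*

$$\mathbb P\big(\|\tilde\mu-\mu\|_{L^2}\le e^{-C\lambda_n}\big)\le 3/n.$$

The last probability includes the draw of $\mu$ from $\Pi$, so the obstruction concerns nearly all maps. The proof is in Appendix C.

### 4.3 A matching upper bound

**Theorem 3 (Upper bounds).** *Assume Model G$(s)$ with $s\ge2$, and let $0<\alpha<1$. There is an estimator such that*

$$\mathbb E\|\tilde\mu-\mu\|_\infty^2\le e^{-c\lambda_n}.$$

*The same bound holds for a draw from the posterior distribution. Each of the three Bayes risks is at most $e^{-c\lambda_n}$.*

The proof, in Appendix D, exploits rare deformations. On a patch of side $e^{-J}$, with probability at least $e^{-CJ}$, the deformation is nearly affine and stretches the patch over about $J^s$ resolvable features of the map.

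A filter matched to these features, raised to a power of order $J/\log J$, gives almost all its weight to one small neighborhood in the template. Weighted averages can be estimated from $\exp(CJ^2/\log J)$ noisy images, without registering any individual image.

### 4.4 Comparison with the average image

**Proposition 4.** *Assume Model G$(s)$, and let $\alpha>0$. For procedures that depend only on $\bar Y=n^{-1}\sum_iY_i$, each of the three risks is at least $(\log n)^{-C}$.*

This covers every smoothing, deconvolution or thresholding of the average image. The proof is in Appendix C.

## 5. Conclusion

### 5.1 Main results

For bending-energy errors in dimension two or three, and for $0<\alpha<1$, Theorems 2 and 3 give

$$\log\frac1{\mathcal R_n^{\rm map}}\asymp\log\frac1{\mathcal R_n^{\rm reg}}\asymp\log\frac1{\mathcal R_n^{\rm sel}}\asymp\sqrt{\log n\,\log\log n}.$$

Inverting this relation gives the sample size stated in Section 1.1. With perfect registration, the squared error for a regional mean would be of order $1/n$. Bending-energy errors of any fixed positive amplitude rule out every polynomial rate.

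### 5.2 Perspectives

The constants in the exponent are not determined. The upper bound is not proved for $\alpha\ge1$, for $s<2$, or for Model C. Its estimator uses the deformation law, and we make no claim of computational efficiency.

Our model also differs from Keller's in ways that matter. Theorem 1 requires $H\le1$, so it does not apply to his smooth single-scale splines. His map is independent across voxels and has a point null for each regional mean, whereas ours is a continuous field compared with a baseline. Extending the selection bound to point nulls would be a natural next step.

## Appendix A. Elements on Gaussian fields

A stationary Gaussian field with weights comparable to $\langle k\rangle^{-2\vartheta}$, where $\vartheta>D/2$, has Cameron–Martin norm equivalent to $\|\cdot\|_{(\vartheta)}$. Its Hölder norms of order below $\min(\vartheta-D/2,1)$ have Gaussian tails.

We use the following standard facts [Bog98, Šid67]. Let $X$ be a centered Gaussian element with Cameron–Martin unit ball $\mathcal K$.

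- **(G1)** The standard deviation of a continuous linear form of $X$ is the supremum of that form on $\mathcal K$.
- **(G2)** For a continuous seminorm $F$ and $q\ge2$, we have $\|F(X)\|_q\le\|F(X)\|_2+C\sqrt q\,\sup_{\mathcal K}F$.
- **(G3)** For a closed symmetric convex set $E$,
$$e^{-\|f\|_{CM}^2/2}\,\mathbb P(X\in E)\le\mathbb P(X-f\in E)\le\mathbb P(X\in E).$$
- **(G4)** For centered jointly Gaussian variables, $\mathbb P(\forall i,\ |Z_i|\le t_i)\ge\prod_i\mathbb P(|Z_i|\le t_i)$.

For $0<t\le1$, put $\omega(t)=t^H$ if $H<1$, and $\omega(t)=t\sqrt{\log(e/t)}$ if $H=1$. In Model G$(s)$, direct summation gives

$$\sum_{|k|\le1/t}|k|^2\langle k\rangle^{-2s}\le C\frac{\omega(t)^2}{t^2},\qquad
\mathbb E|u(v)-u(w)|^2\le C\omega(t)^2\quad\text{if }|v-w|\le t.\tag{A1}$$

For $\vartheta>0$, Hölder's inequality on Fourier coefficients gives

$$\|f\|_{L^2}\le B,\quad\|\nabla^{\lceil\vartheta\rceil}f\|_{L^2}\le Bt^{-\lceil\vartheta\rceil}
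\quad\Longrightarrow\quad\|f\|_{(\vartheta)}\le CBt^{-\vartheta}.\tag{A2}$$

**Lemma A.1 (Sampling).** *If $\vartheta>D/2$ and the points $y_i\in\mathcal V$ are $t$-separated, with $t\le1$, then*

$$\sum_i|f(y_i)|^2\le Ct^{-D}\sum_k\langle tk\rangle^{2\vartheta}|\hat f(k)|^2.$$

**Proof.** By duality, it suffices to bound the norm of the matrix with entries $t^D\sum_k\langle tk\rangle^{-2\vartheta}\mathrm e(k\cdot(y_i-y_j))$. By Poisson summation, these equal $\sum_{z\in\mathbb Z^D}G((y_i-y_j+z)/t)$, where $G$ is the Fourier transform of $\langle\cdot\rangle^{-2\vartheta}$. This Bessel kernel is bounded and decays exponentially. Separation therefore bounds the absolute row sums, and Schur's test applies. $\square$

**Lemma A.2 (Blurring at every scale).** *In both deformation models, the following hold for $0<t\le1/4$ and some constant $A_0$.*

*(i) If $v,w\in\mathbb R^D$, $|v-w|\le t$ and $q\ge2$, then*

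$$\|\varphi(v)-\varphi(w)\|_q\le C\sqrt q\,t^H\log(e/t).$$

*(ii) Divide finitely many pairs $(v_i,k_i)\in\mathcal V\times\mathbb Z^D$ into three classes $S,S',S''$. Suppose that $|S|\le m$ and that the points of $S'$ are at distance at least $t$ from those of $S$. If $x=|\sum_Sk_i|-\sum_{S''}|k_i|$ is positive, then*

$$\Big|\mathbb E\,\mathrm e\Big(\sum_ik_i\cdot u(v_i)\Big)\Big|\le C\exp\left(-c\left[\frac{t^Hx}{(m\log(e/t))^{A_0}}\right]^{1/2}\right).$$

**Proof.** In Model G$(s)$, part (i) follows from (A1) and $t\le t^H$. In Model C, it follows from the Lipschitz bound.

For (ii), any $\chi:\mathcal V\to[0,1]$ equal to $1$ on $S$ and $0$ on $S'$ satisfies $|\sum_i k_i\chi(v_i)|\ge x$.

In Model G$(s)$, take $\chi=1-\prod_{i\in S}\big(1-\chi_0((\cdot-v_i)/t)\big)$. Here $\chi_0$ is a smooth $[0,1]$-valued bump supported in the unit ball, with $\chi_0(0)=1$. Since $\|\nabla^j\chi\|_{L^2}\le C(mt^D)^{1/2}(m/t)^j$, (A2) gives $\|\chi\|_{(s)}\le Cm^{s+1/2}t^{-H}$. By (G1), the variable $\sum_i k_i\cdot u(v_i)$ has standard deviation at least $ct^Hx\,m^{-s-1/2}$. This implies the bound.

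In Model C, condition on $U$. Choose $j$ with $2^{-j}\asymp t$ such that the supports of the $\psi_{j,l}$ have diameter less than $t$. Let $\chi$ be the sum of the at most $2^Dm$ functions $\psi_{j,l}(\cdot-U)$ that are nonzero somewhere on $S$. Some coordinate of some $w_{j,l}$ then enters $\sum_i k_i\cdot u(v_i)$ with a coefficient of modulus at least $cj^{-2}2^{-j}x/m$. By independence, its characteristic function gives the bound. $\square$

## Appendix B. Proof of the entropy bound

Let $C_1$ be a large constant, and put

$$K=\lceil e^{\lambda_n}\rceil,\qquad \bar K=\lceil n^{4/\beta}\rceil,\qquad M=\lceil C_1L\rceil,\qquad m=\lceil C_1L/\lambda_n\rceil.$$

Note that $m=o(L)$.

### B.1 Reduction to moments

Conditioning on the deformation gives

$$d_{TV}(P_\mu,P_{\mu'})\le\|\mu-\mu'\|_\infty/(2\sigma).\tag{B1}$$

The product Fejér mean $F_K\mu$ has spectrum in $[-K,K]^D$. For $\mu\in\mathcal B$, it satisfies $\|F_K\mu-\mu\|_\infty\le CRK^{-\beta}$. Replacing $\mu$ by $F_{\bar K}\mu$ thus changes $P_\mu$ by at most $CRn^{-4}$.

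Write $F_{\bar K}\mu=f+g$, where $f$ is obtained by rounding the real Fourier coefficients of $F_K\mu$ to multiples of $1/n$. Then

$$\|f\|_\infty\le2R,\qquad\|g\|_\infty\le K^{-\beta/2},$$

and there are at most $\exp(CK^DL)$ possible functions $f$. We include $f$ in $Q(\mu)$. It remains to compare two maps $f+g$ and $f+g'$.

Let $X=(f+g)\circ\varphi$ and $T_q(v_1,\dots,v_q)=\mathbb E\prod_lX(v_l)$. Define $X'$ and $T_q'$ from $f+g'$, using an independent deformation. The likelihood ratios with respect to pure noise have inner product $\mathbb E\exp(\langle X,X'\rangle/\sigma^2)$. Expanding the exponential yields

$$4\,d_{TV}(P_{f+g},P_{f+g'})^2\le\sum_{q\ge1}\frac{\|T_q-T_q'\|_{L^2}^2}{\sigma^{2q}q!}.\tag{B2}$$

Put

$$T_{q,j}(v)=\mathbb E\Big[\prod_{l\le j}g(\varphi(v_l))\prod_{j<l\le q}f(\varphi(v_l))\Big].$$

Expanding the product that defines $T_q$ gives

$$\|T_q-T_q'\|_\infty\le2^q\max_{j\le m\wedge q}\|T_{q,j}-T'_{q,j}\|_\infty+2K^{-\beta m/2}(2R+1)^q.$$

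The second term contributes at most $8K^{-\beta m}e^{(2R+1)^2/\sigma^2}$ to (B2). For $q>M$, we use $\|T_q-T_q'\|_\infty\le2(2R+1)^q$ instead. As $R^2=A^2L$, both contributions are at most $n^{-6}$ when $C_1$ is large.

It therefore suffices to construct $Q$ so that $Q(\mu)=Q(\mu')$ implies

$$\|T_{q,j}-T'_{q,j}\|_\infty\le n^{-3}\qquad(q\le M,\ 1\le j\le m\wedge q).\tag{B3}$$

Indeed, this gives $d_{TV}(P_\mu,P_{\mu'})\le Cn^{-3}$, and total variation is subadditive over products.

### B.2 Spanning forest coordinates

Fix $q$, $j$ and $v_1,\dots,v_q$. Set $t_0=\bar K^{-1/H}$ and $t_1=K^{-1/H}$. Join two of the points $v_1,\dots,v_j$ if their distance is at most $t_1$. In each component, choose a minimal spanning tree and a root. Lift the points to $\mathbb R^D$ so that tree edges keep their lengths.

For each vertex $l$, let $S_l$ consist of $l$ and its descendants.

- If $l$ has parent $l'$, put $d_l=|v_l-v_{l'}|$ and $z_l=\varphi(v_l)-\varphi(v_{l'})$.
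- If $l$ is a root, put $d_l=t_1$ and $z_l=\varphi(v_l)$.

The points of $S_l$ are at distance at least $d_l$ from all other points among $v_1,\dots,v_j$. Within a component, this follows from minimality of the tree. Distinct components are more than $t_1$ apart.

Expand each factor $g(\varphi(v_l))$ in frequencies $k_l$, and change variables to $\xi_l=\sum_{i\in S_l}k_i$. This is a bijection, and $\sum_l k_l\cdot\varphi(v_l)=\sum_l\xi_l\cdot z_l$. Hence

$$T_{q,j}(v)=\sum_\xi G(\xi)\,\mathbb E\Big[\Phi\,\mathrm e\Big(\sum_l\xi_l\cdot z_l\Big)\Big],\tag{B4}$$

where

$$G(\xi)=\prod_{l\le j}\hat g\Big(\xi_l-\sum_{i\text{ child of }l}\xi_i\Big),\qquad \Phi=\prod_{l>j}f(\varphi(v_l)).$$

We have $\sum_\xi|G(\xi)|\le(2\bar K+1)^{Dm}\le e^{L^2}$. The coefficients in the Fourier expansion of $\Phi$ have total modulus at most $(2R(2K+1)^D)^M\le e^{L^2}$.

### B.3 Frequency truncation

Let $a=2A_0+8$. Let $B_l$ be the smallest power of two that is at least $L^a\max(d_l,t_0)^{-H}$. It takes at most $CL$ possible values. We always have $B_l\ge L^aK$, and at a root we have $B_l\le2L^aK$.

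Suppose that $G(\xi)\ne0$ and $|\xi_l|>B_l$ for some $l$. Since $|\xi_l|\le\sqrt D\,m\bar K$, we must have $d_l>t_0$.

Expand $\Phi$ and apply Lemma A.2(ii) to each term. Take $S=S_l$ and $t=d_l$, and let $S''$ consist of the indices greater than $j$. Then

$$x\ge B_l-\sqrt D\,MK\ge B_l/2,\qquad t^Hx\ge L^a/2,\qquad m\log(e/t)\le L^2.$$

Each characteristic function is thus at most $Ce^{-cL^4}$. Restricting (B4) to $|\xi_l|\le B_l$ for all $l$ changes it by at most $e^{-L^3}$.

### B.4 Separation into tree statistics

Put $\Gamma=\lceil L^{2a+5}\rceil$. For a non-root vertex, Lemma A.2(i) with $t=\max(d_l,t_0)$ gives

$$\|B_lz_l\|_\Gamma\le CL^{a+1}\sqrt\Gamma.\tag{B5}$$

For the remaining frequencies, $Z=2\pi\sum_{l\text{ non-root}}\xi_l\cdot z_l$ therefore satisfies $\|Z\|_\Gamma\le L^{a+2}\sqrt\Gamma$. Replace $e^{iZ}$ by its Taylor polynomial of degree $\Gamma-1$. The expected error is at most

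$$\mathbb E|Z|^\Gamma/\Gamma!\le(eL^{a+2}/\sqrt\Gamma)^\Gamma\le e^{-\Gamma}.$$

This changes (B4) by at most $e^{2L^2-\Gamma}$.

The Taylor polynomial is a sum of terms

$$\prod_{l\text{ non-root}}\frac{(2\pi iB_lz_l)^{\theta_l}}{\theta_l!}\,(\xi_l/B_l)^{\theta_l},\qquad\theta_l\in\mathbb N^D,\quad\sum_l|\theta_l|<\Gamma.$$

Once $\theta$ and the root frequencies are fixed, the sum over the other frequencies factorizes over the trees. The factor belonging to a tree $\mathcal T$ is

$$\Theta_{\mathcal T}(g)=\sum_{\substack{|\xi_l|\le B_l\\ l\in\mathcal T\text{ non-root}}}\ \prod_{l\in\mathcal T}\hat g\Big(\xi_l-\sum_{i\text{ child of }l}\xi_i\Big)\prod_{l\in\mathcal T\text{ non-root}}(\xi_l/B_l)^{\theta_l}.$$

It has modulus at most $e^{L^2}$. We have obtained, uniformly in $v$,

$$T_{q,j}(v)=\sum_{\theta,\ \xi_{\rm roots}}c_{f,v}(\theta,\xi_{\rm roots})\prod_{\mathcal T}\Theta_{\mathcal T}(g)+O(e^{-L^3}).\tag{B6}$$

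The coefficients $c_{f,v}$ do not depend on $g$. By (B5) and Hölder's inequality, each has modulus at most $e^{L^2}(CL^{a+1}\sqrt\Gamma)^\Gamma$. There are at most $(C\Gamma L^aK)^{Dm}$ of them. Their total modulus is therefore at most $\exp(L^{a'})$, for a constant $a'\ge3$.

### B.5 Counting

Apart from $g$, a statistic $\Theta_{\mathcal T}(g)$ depends only on:

- a rooted tree with at most $m$ vertices;
- a pair $(B_l,\theta_l)$ at each non-root vertex;
- one root frequency of modulus at most $2L^aK$.

The number of such statistics is at most

$$4^m(CL\Gamma^D)^m(CL^aK)^D\le K^DL^{Cm}\le e^{C\lambda_n}.$$

Let $Q(\mu)$ record $f$ and all these statistics, rounded to precision $\exp(-L^{a'+1})$. The logarithm of the number of possible values is at most $CK^DL+e^{C\lambda_n}L^C\le e^{C'\lambda_n}$.

If $Q(\mu)=Q(\mu')$, the two sums in (B6) differ by at most $Cm\exp(L^{a'}+mL^2-L^{a'+1})$. This proves (B3), and hence Theorem 1. $\square$

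## Appendix C. Proof of the lower bounds

Let $F$ denote either the field $\mu$ or the moving average $F(x)=|\mathcal V_j|^{-1}\int_{\mathcal V_j}\mu(x+v)\,dv$. In the second case, $F(0)=\eta_j$.

**Lemma C.1.** *If data $\mathcal D$ satisfy $I(\mu;\mathcal D)\le I_0$, with $I_0\ge1$, then*

$$\int_{\mathcal V}\mathbb E\operatorname{Var}(F(x)\mid\mathcal D)\,dx\ge cI_0^{-C}.$$

**Proof.** The coefficients $\hat\mu(k)$, with $k$ in a half-lattice, are independent circular Gaussians. Their mutual informations with $\mathcal D$ therefore sum to at most $I_0$. By the Gaussian distortion–rate bound [CT06],

$$\mathbb E\operatorname{Var}(\hat\mu(k)\mid\mathcal D)\ge\nu_k^2/e$$

outside a set $E$ of at most $2I_0+1$ frequencies. Put $w_k=|\widehat{\mathbf 1_{\mathcal V_j}}(k)|^2\le1$. For both choices of $F$, it suffices to bound $\sum_{k\notin E}w_k\nu_k^2$ from below.

Let

$$\Delta(y)=|\mathcal V_j\,\triangle\,(\mathcal V_j+y)|=\sum_kw_k|\mathrm e(k\cdot y)-1|^2\le C|y|.$$

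For $k\neq0$, we have $2\sqrt{w_k}\le\Delta(k/(2|k|^2))$, so $w_k\le C|k|^{-2}$. Averaging $\Delta$ over $|y|\le1/K$ gives $\sum_{|k|\ge K}w_k\le C/K$. Dyadic summation then gives $\sum_{|k|\le K}|k|^2w_k\le CK$.

Some $y_0$ has $\Delta(y_0)>0$. By subadditivity, $\Delta(y_0/K)\ge c/K$ for every positive integer $K$. For a large constant $C'$, the preceding bounds show that frequencies outside $K/C'\le|k|\le C'K$ contribute less than half of this lower bound. Thus

$$\sum_{K/C'\le|k|\le C'K}w_k\ge c/K.$$

The set $E$ contributes at most $CI_0/K^2$ to this sum. Taking $K=\lceil C''I_0\rceil$, with $C''$ large, leaves $\sum_{k\notin E}w_k\nu_k^2\ge cK^{-1-2\alpha-D}$. $\square$

**Lemma C.2.** *From a rule $\tilde\gamma_j$ with error probability at most $\varepsilon\le1/2$, one can build an estimator of $\eta_j$ with mean squared error at most $C\varepsilon^c$. If the rule depends only on $\bar Y$, so does the estimator.*

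**Proof.** Let $Y-t$ be the sample with the constant $t$ subtracted from each image. The law of $(\mu-t,Y-t)$ has a density with respect to that of $(\mu,Y)$. The second moment of this density is $e^{t^2/\nu_0^2}$. By Cauchy–Schwarz,

$$\mathbb P\big(\tilde\gamma_j(Y-t)\ne\mathbf 1\{\eta_j-t>\eta_0\}\big)\le\varepsilon^{1/2}e^{t^2/(2\nu_0^2)}.$$

Set $\tilde\eta_j=\eta_0-T+\int_{-T}^T\tilde\gamma_j(Y-t)\,dt$. With the true indicators, this expression equals $\eta_j$ clipped to $[\eta_0-T,\eta_0+T]$. Hence

$$\mathbb E(\tilde\eta_j-\eta_j)^2\le8T^2\varepsilon^{1/2}e^{T^2/(2\nu_0^2)}+Ce^{-cT^2}.$$

Choose $T^2=\frac12\nu_0^2\log(1/\varepsilon)$. $\square$

**Proof of Theorem 2.** Give $Q$ one extra value outside $\mathcal B$, and choose one representative map in each class. Let $Y'$ be a sample generated from the representative of $Q(\mu)$. The laws of $(\mu,Y)$ and $(\mu,Y')$ are within $2/n$ in total variation, and $I(\mu;Y')\le e^{C\lambda_n}$.

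Take the Bayes estimator of $F(x)$ based on $Y$, clip it to $[-L,L]$, and apply it to $Y'$. Comparing it first with the clipped value of $F(x)$ gives

$$\mathbb E\operatorname{Var}(F(x)\mid Y')\le2\,\mathbb E\operatorname{Var}(F(x)\mid Y)+CL^2/n.$$

By stationarity of $\mu$, $u$ and the noise, the right side does not depend on $x$. Integrate and apply Lemma C.1. Since $\lambda_n=o(L)$, we obtain $\mathbb E\operatorname{Var}(F(0)\mid Y)\ge e^{-C\lambda_n}$. This proves the bounds for the map and for each regional mean. Lemma C.2 gives the selection bound.

For the last assertion, sum over the values of $Q$ and use (G3):

$$\mathbb P\big(\|\tilde\mu(Y')-\mu\|_{L^2}\le\varepsilon\big)\le\exp(e^{C\lambda_n})\,\Pi(\|\mu\|_{L^2}\le\varepsilon).$$

There are at least $cK^D$ independent real Fourier coordinates with variance at least $cK^{-2\alpha-D}$. The chi-square lower tail therefore gives $\Pi(\|\mu\|_{L^2}\le cK^{-\alpha})\le e^{-cK^D}$. With $K=\lceil e^{C'\lambda_n}\rceil$, $\varepsilon=cK^{-\alpha}$ and $C'$ large, the probability above is at most $1/n$. Returning to $Y$ costs $2/n$. $\square$

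**Proof of Proposition 4.** We have $\bar Y=Z+\sigma n^{-1/2}W$, where $Z=n^{-1}\sum_i\mu\circ\varphi_i$ and $W$ is an independent white noise. Let $\sigma_u^2=\sum_ka_k$. Then

$$\hat Z(k)=e^{-2\pi^2\sigma_u^2|k|^2}\hat\mu(k)+\epsilon_k,\qquad \mathbb E[\epsilon_k\mid\mu]=0,\qquad\sum_k\mathbb E|\epsilon_k|^2\le C/n.$$

The Gaussian channel bound [CT06], with $\log(1+x+y)\le\log(1+x)+y$, gives

$$I(\mu;\bar Y)\le I(Z;\bar Y)\le\frac12\sum_k\log\Big(1+\frac{n\nu_k^2}{\sigma^2}e^{-4\pi^2\sigma_u^2|k|^2}\Big)+C\le CL^{1+D/2}.$$

Apply Lemma C.1, stationarity and Lemma C.2. $\square$

## Appendix D. Proof of the upper bounds

### D.1 Parameters and local geometry

The assumptions $s\ge2$ and $H\le1$ imply $D\ge2$. Put

$$\theta=\frac{2(1-\alpha)}{D+2},\qquad\kappa=\min\Big(\frac{\theta H^2}{16},\frac{\alpha H^2}4\Big).$$

Let $J\ge R$ be large. It will be chosen proportional to $\lambda_n$, and the constants below do not depend on it. Define

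$$r=e^{-J},\quad\Omega=\omega(r),\quad\ell=J^{(H-\kappa)/D},\quad\delta=\Omega/\ell,\quad b=\lfloor J^{H^2/8}\rfloor,\quad h=(2\sqrt D\,r)^{H/2}.$$

Let $\Lambda$ be the largest multiple of $2b$ not exceeding $\sqrt J\,\ell$. Put

$$\tau=r/\Lambda,\qquad p=\Lambda^D\asymp J^{s-\kappa}.$$

In particular, $\tau\le\delta$ and $p\ge cJ^{2-\kappa}$. We will match a grid of step $\tau$ in the image to a grid of step $\delta$ in the template. Both are indexed by $\mathcal I=\{0,\dots,\Lambda-1\}^D$. Let $\mathcal I_0$ be the subset with even first coordinate, and let $e_1$ be the first unit vector.

Let $V$ be uniform on $\mathcal V$ and independent of $u$. For $t\in[0,2r]^D$ and $i\in\{0,\dots,\Lambda+1\}^D$, set

$$\Xi=\varphi(V)\bmod1,\qquad\tilde u(t)=u(V+t)-u(V),\qquad y_i=\Xi+\tau i+\tilde u(\tau i).$$

By stationarity, $u(V+\cdot)$ has the law of $u$, and $\Xi$ is uniform and independent of it. Given $(\Xi,\tilde u)$, the vector $u(V)$ is therefore Gaussian. Its mean is $\bar u=\mathbb E[u(V)\mid\tilde u]$, and its covariance is $\varsigma^2\mathrm{Id}$ for a deterministic $\varsigma\le C$.

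For $x_0\in\mathcal V$, define the events

$$\mathcal G=\Big\{|\bar u|\le h,\quad|\varphi(V+t)-\varphi(V+t')|\le|t-t'|^{H/2}\ \text{ for all }t,t'\in[0,2r]^D\Big\},$$

$$\mathcal A=\big\{|y_i-x_0-\delta i|\le\delta/4\ \text{ for all }i\in\mathcal I\big\}.$$

**Lemma D.1.** *We have $\mathbb P(\mathcal G^c)\le\exp(-e^{cJ})$ and $\mathbb P(\mathcal A\cap\mathcal G)\ge e^{-C_2J}$.*

**Proof.** *The event $\mathcal G$.* Let $\mathcal C(t)=\sum_k a_k\mathrm e(k\cdot t)$. Suppose that a function $G$ agrees with $\mathcal C$ on $[0,2r]^D$, up to an additive constant. The covariance of a coordinate of $u(V)$ with any linear combination of its increments is then the same combination of increments of $G$. By (G1), each coordinate of $\bar u$ has standard deviation at most $C\|G\|_{(s)}$.

Take $G$ to be the sum of two terms. The first is the part of $\mathcal C$ with $|k|>1/r$, which has norm at most $Cr^H$. The second is

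$$\sum_{|k|\le1/r}a_k(\cos2\pi k\cdot t-1),$$

multiplied by a smooth cutoff at scale $r$ that equals one on $[0,2r]^D$. By (A1), its derivatives of order $j$ are bounded by $C\Omega^2r^{-j}$. By (A2), its norm is at most $C\Omega^2r^{-H}\le CJr^H$. Hence $\mathbb P(|\bar u|>h)\le C\exp(-cr^{-H}/J^2)$.

The second condition in $\mathcal G$ holds whenever $\|u\|_{C^{3H/4}}\le r^{-H/8}$. This norm has Gaussian tails, which proves the first assertion.

*A small ball estimate.* Place a grid of step $r/N'$ in $[0,r]^D$, with $N'=\lceil(\ell\log J)^{1/H}\rceil$. It has $o(J/\log J)$ points. At each of them, each coordinate of $\tilde u$ has modulus at most $\delta/(16\sqrt D)$ with probability at least $c/\ell$.

The increment from $\tau i$ to its nearest point in this grid has standard deviation at most $C\delta/\log J$. Each of its coordinates satisfies the same bound with probability at least $1-e^{-c\log^2J}$. By (G4),

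$$\mathbb P\Big(\max_{i\in\mathcal I}|\tilde u(\tau i)|\le\delta/8\Big)\ge e^{-J}.\tag{D1}$$

*Stretching the patch.* There is a vector field $f$ with $f(t)=t$ on $[0,2r]^D$ and $\|f\|_{(s)}\le Cr/\Omega$. To construct it, take a smooth cutoff $\chi$ equal to one on the unit ball and supported in the ball of radius two. Put $f_j(t)=t\chi(2^jt)$ for $3\le j\le j_1$, where $j_1$ is the largest integer with $2^{-j_1}\ge2\sqrt D\,r$. By (A2),

$$\|f_j\|_{(\vartheta)}\le C2^{j(\vartheta-1-D/2)}.$$

If $H<1$, take $f=f_{j_1}$. If $H=1$, the bounds for $\vartheta=s\pm1/2$ give $|\langle f_j,f_{j'}\rangle_{(s)}|\le C2^{-|j-j'|/2}$. The average of the $f_j$ then has norm at most $CJ^{-1/2}$, as required.

Shift $u(V+\cdot)$ by $(\delta/\tau-1)f$. The squared Cameron–Martin norm of this shift is at most $C(\Lambda/\ell)^2\le CJ$. By (D1) and (G3), with probability at least $e^{-CJ}$,

$$|\tau i+\tilde u(\tau i)-\delta i|\le\delta/8\qquad\text{for all }i\in\mathcal I.$$

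Independently, $|\Xi-x_0|\le\delta/8$ with probability $c\delta^D\ge e^{-CJ}$. These two events imply $\mathcal A$, and $\mathbb P(\mathcal G^c)$ is negligible in comparison. $\square$

### D.2 Response to an unrelated map

For $\zeta\in\mathbb R^{\mathcal I_0}$ and a continuous map $g$, define

$$S^\circ_\zeta(g)=\delta^{-\alpha}\sum_{i\in\mathcal I_0}\zeta_i\big(g(y_i)-g(y_{i+e_1})\big).$$

**Lemma D.2.** *Let $\zeta$ be standard Gaussian. Let $\mu^\circ$ be a centered Gaussian field whose covariance is dominated by that of $\Pi$. Suppose that $\zeta$, $\mu^\circ$ and $(V,u)$ are independent. Then, for $2\le m\le J$,*

$$\|S_\zeta^\circ(\mu^\circ)\mathbf 1_{\mathcal G}\|_m\le pJ^{-\kappa/3}.$$

**Proof.** *Step 1: the deformed grid is locally almost affine.* Put $w_i=y_{i+e_1}-y_i\in\mathbb R^D$, and

$$N_1^2=\frac1{p\delta^2}\sum_{i\in\mathcal I}|w_i|^2,\qquad N_2^2=\frac1{p\delta^2}\sum_{i\in\mathcal I}|w_{i+e_1}-w_i|^2.$$

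We claim that

$$\|N_1\|_m\le C,\qquad\|N_2\|_m\le CJ^{-H^2/2}.\tag{D2}$$

The identity part of $\varphi$ contributes at most $\tau/\delta\le1$ to $N_1$, and nothing to $N_2$. The remaining parts are seminorms of $u(V+\cdot)$. Since $\ell\le J^{H/2}$, their $L^2$ norms are at most

$$C\omega(\tau)/\delta\le C\ell\Lambda^{-H}\le CJ^{-H^2/2}.$$

To apply (G2), take $\|f\|_{(s)}\le1$ and consider its differences of order $j\in\{1,2\}$ with step $\tau e_1$. By (A1), frequencies $|k|\le1/r$ contribute at most $C\Omega\Lambda^{-j}$ at every point. By Lemma A.1, the other frequencies have mean square over the grid at most

$$Cr^{-D}\sup_{|k|>1/r}\langle\tau k\rangle^{2s}\min(1,\tau|k|)^{2j}|k|^{-2s}\le Cr^{2H}\Lambda^{-2j}.$$

Here we used $s\ge2\ge j$. The supremum in (G2) is thus at most $C\ell\Lambda^{-j}\le CJ^{-1/2}\Lambda^{1-j}$. This proves (D2).

*Step 2: increments along a line.* Let $\|g\|_{(\alpha+D/2)}\le1$ and $0<b|w|\le1/2$. We claim that

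$$\sum_{l=0}^{b-1}|g(y+(l+1)w)-g(y+lw)|^2\le Cb^{1-\theta}|w|^{2\alpha}.\tag{D3}$$

Split $g$ at frequency $K=(b^{1/(D+2)}|w|)^{-1}$. The low part has gradient at most $CK^{1-\alpha}$, so it contributes at most $Cb|w|^2K^{2-2\alpha}$. The points $y+lw$ are $|w|$-separated. By Lemma A.1, the high part contributes at most $C|w|^{-D}(K^{-1}+|w|)^{2\alpha+D}$. Both bounds have the order stated in (D3). The case $w=0$ is trivial.

*Step 3: covariance on the deformed grid.* For fixed $(y_i)$, let $\Sigma$ be the covariance matrix under $\Pi$ of

$$\big(\delta^{-\alpha}(\mu(y_i)-\mu(y_{i+e_1}))\big)_{i\in\mathcal I}.$$

Since $\mathbb E|\mu(x)-\mu(y)|^2\le C|x-y|^{2\alpha}$, Jensen's inequality gives $\operatorname{tr}\Sigma\le CpN_1^{2\alpha}$. By (G1),

$$\|\Sigma\|_{\rm op}\le C\delta^{-2\alpha}\sup_{\|g\|_{(\alpha+D/2)}\le1}\sum_{i\in\mathcal I}|g(y_i)-g(y_{i+e_1})|^2,$$

and the functions in this supremum are uniformly $\alpha$-Hölder.

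Cut $\mathcal I$ into $p/b$ blocks of $b$ consecutive indices in direction $e_1$. For one block, let $y$ be its first point, let $w$ be its first increment, and put $E=b\sum_{\rm block}|w_{i+e_1}-w_i|$. The $b+1$ points involved are within $E$ of the progression $y+lw$. Also, $|w|\le|w_i|+E$ throughout the block.

On $\mathcal G$, we have $b|w|\le bh\le1/2$. By (D3), the block contributes at most

$$Cb^{-\theta}\sum_{\rm block}|w_i|^{2\alpha}+CbE^{2\alpha}.$$

The average of $E^2$ over the blocks is at most $b^4\delta^2N_2^2$. Consequently, on $\mathcal G$,

$$\|\Sigma\|_{\rm op}\le Cp\big(b^{-\theta}N_1^{2\alpha}+(b^2N_2)^{2\alpha}\big).$$

With (D2) and the definition of $\kappa$, this gives $\big\|\,\|\Sigma\|_{\rm op}^{1/2}\mathbf 1_{\mathcal G}\big\|_m\le C\sqrt p\,J^{-\kappa}$.

*Step 4: conclusion.* Extend $\zeta$ by zero to $\mathcal I$. Given $(y_i)$ and $\zeta$, the variable $S^\circ_\zeta(\mu^\circ)$ is centered Gaussian with variance at most $\zeta^{\mathsf T}\Sigma\zeta$. Applying (G2) to $|\Sigma^{1/2}\zeta|$, we obtain

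$$\|S^\circ_\zeta(\mu^\circ)\mathbf 1_{\mathcal G}\|_m\le\sqrt m\,\|(\operatorname{tr}\Sigma)^{1/2}\|_m+Cm\big\|\,\|\Sigma\|_{\rm op}^{1/2}\mathbf 1_{\mathcal G}\big\|_m\le CJ^{1-\kappa}\sqrt p.$$

Since $\sqrt p\ge cJ^{1-\kappa/2}$, this is at most $CpJ^{-\kappa/2}$. $\square$

### D.3 Typical maps have landmarks everywhere

Point values cannot be observed in white noise, so we use local averages. Let $\bar X(v)$ be the average of $\mu\circ\varphi$ over $v+[0,e^{-C_3J}]^D$. Put

$$S_\zeta(\mu)=\delta^{-\alpha}\sum_{i\in\mathcal I_0}\zeta_i\big(\bar X(V+\tau i)-\bar X(V+\tau(i+e_1))\big).$$

Choose $C_3$ large. For $\mu\in\mathcal B$ and $|\zeta|^2\le p$, we then have

$$|S_\zeta(\mu)|\le e^{CJ},\qquad|S_\zeta(\mu)-S^\circ_\zeta(\mu)|\le1\ \text{ on }\mathcal G.\tag{D4}$$

The second bound holds because, on $\mathcal G$, the function $\mu\circ\varphi$ is $(\beta H/2)$-Hölder on the patch, with constant $R\le J$.

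Set $\kappa'=\kappa/12$, and choose $C_4$ with $\kappa'C_4\ge\max(2C_2,D+2)$. From now on, $m$ is an even integer satisfying

$$C_4J\le m\log J\le2C_4J.$$

In particular, $m\le J$ for large $J$. Fix an $h$-net $\mathcal X$ of $\mathcal V$ with at most $e^{DJ}$ points.

Call $\mu\in\mathcal B$ *marked* if, for every $x_0\in\mathcal X$, there is a vector $\zeta$ with $|\zeta|^2\le p$ such that

$$Z:=\mathbb E\,S_\zeta(\mu)^m\ge1,\qquad\mathbb E\big[S_\zeta(\mu)^m\mathbf 1\{|\Xi-x_0|>2h\}\big]\le h^2Z.\tag{D5}$$

These expectations are over $(V,u)$ only.

**Lemma D.3.** *The prior probability that $\mu$ belongs to $\mathcal B$ but is not marked is at most $e^{-J}$.*

**Proof.** Fix $x_0$. Let $\chi$ be smooth, equal to one on the ball of radius $1/4$, and supported in the open ball of radius $1/2$. For $i\in\mathcal I_0$, put

$$g_i(x)=c_*\delta^\alpha\chi\big((x-x_0-\delta i)/\delta\big).$$

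These bumps have disjoint supports, all within distance $h$ of $x_0$. If the constant $c_*>0$ is small, (A2) shows that $\sum_i\zeta_ig_i$ has Cameron–Martin norm at most $|\zeta|$ for $\Pi$.

By (G1), the covariance of $\Pi$ minus $\sum_ig_i\otimes g_i$ is positive semidefinite. We may therefore realize the prior as

$$\mu=\sum_{i\in\mathcal I_0}\zeta_ig_i+\mu^\circ,$$

with $\zeta$ and $\mu^\circ$ as in Lemma D.2.

Use that lemma, Markov's inequality and chi-square concentration. Outside an event of probability at most $J^{-\kappa'm}+e^{-cp}$, we have

$$p/4\le|\zeta|^2\le p,\qquad\|S^\circ_\zeta(\mu^\circ)\mathbf 1_{\mathcal G}\|_{L^m(V,u)}\le pJ^{-3\kappa'}.$$

Fix such a realization, with $\mu\in\mathcal B$.

On $\mathcal A$, for each $i\in\mathcal I_0$, the point $y_i$ lies on the plateau of $g_i$, while $y_{i+e_1}$ lies outside all the bumps. Thus $S^\circ_\zeta(\mu)=c_*|\zeta|^2+S^\circ_\zeta(\mu^\circ)$ on $\mathcal A$. By Lemma D.1, $\mathbb P(\mathcal A\cap\mathcal G)^{1/m}\ge J^{-\kappa'/2}$. Therefore

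$$Z^{1/m}\ge\tfrac14c_*pJ^{-\kappa'/2}-pJ^{-3\kappa'}-1\ge pJ^{-\kappa'}\ge1.$$

On $\mathcal G\cap\{|\Xi-x_0|>2h\}$, no $y_i$ meets a bump, so $S^\circ_\zeta(\mu)=S^\circ_\zeta(\mu^\circ)$. Using (D4),

$$\big\|S_\zeta(\mu)\mathbf 1\{|\Xi-x_0|>2h\}\big\|_{L^m(V,u)}\le pJ^{-3\kappa'}+1+e^{CJ}\mathbb P(\mathcal G^c)^{1/m}\le pJ^{-2\kappa'}.$$

The ratio of the two $m$-th powers is at most $J^{-\kappa'm}\le e^{-(D+2)J}\le h^2$. This proves (D5) at $x_0$. A union bound over $\mathcal X$ finishes the proof, since $p/J\to\infty$. $\square$

### D.4 Stability at a marked map

**Lemma D.4.** *There is a constant $C_5$ with the following property. If $\mu$ is marked, $\mu'\in\mathcal B$ and $d_{TV}(P_\mu,P_{\mu'})\le e^{-C_5mJ}$, then*

$$\|\mu-\mu'\|_\infty\le CJh^\beta.$$

**Proof.** *Transfer of moments.* Let $f_1,\dots,f_q$, with $q\le m+1$, have $L^2$ norms at most $e^{CJ}$. For one image $Y_1$ and an independent white noise $W'$, put

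$$F(Y_1)=\mathbb E_{W'}\prod_{l=1}^q\big(Y_1(f_l)+i\sigma W'(f_l)\big).$$

By Wick's formula, every nonempty product of the variables $W_1(f_l)+iW'(f_l)$ has mean zero. Hence $\mathbb E_\mu F=\mathbb E\prod_l\langle\mu\circ\varphi,f_l\rangle$, and similarly for $\mu'$. Hölder's inequality gives $\|F\|_2\le e^{CmJ}$ under both laws. By Cauchy–Schwarz,

$$|\mathbb E_\mu F-\mathbb E_{\mu'}F|\le2e^{CmJ}d_{TV}(P_\mu,P_{\mu'})^{1/2}.\tag{D6}$$

Fix $x_0\in\mathcal X$ and a vector $\zeta$ satisfying (D5). Write $S=S_\zeta(\mu)$, and use primes for the corresponding quantities under $\mu'$, with the same $\zeta$. Define the bounded functions

$$\Psi(y)=\sum_{d=1}^D(1-\cos2\pi y_d),\qquad\Psi^*(y)=\sum_{d=1}^D\big(1-e^{2\pi^2\varsigma^2}\cos2\pi y_d\big).$$

Apply (D6) for each value of $V$, and integrate. For $C_5$ large, each of

$$\mathbb E S^m,\qquad\mathbb E[S^m\Psi^*(V-x_0)],\qquad\mathbb E[S^m\bar X(V)]\tag{D7}$$

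differs from its primed version by at most $h^2$. In particular, $Z'\ge Z/2\ge1/2$.

*Localization by positivity.* Both $S$ and $S'$ are functions of $(\Xi,\tilde u)$, and $V=\Xi-u(V)$ modulo one. The conditional Gaussian law of $u(V)$ therefore gives

$$\mathbb E[S^m\Psi^*(V-x_0)]=\mathbb E[S^m\Psi(\Xi-\bar u-x_0)],$$

and the same identity for $S'$.

By (D4) and Lemma D.1, the contribution of $\mathcal G^c$ to each expectation below is $o(h^2)$. On the torus, $\Psi(y)\asymp|y|^2$, and on $\mathcal G$ we have $|\bar u|\le h$. By (D5), the last display is thus at most $Ch^2Z$. By (D7), its primed version is at most $Ch^2Z'$. Since $S'^m\ge0$, it follows that

$$\mathbb E\big[S'^m|\Xi-x_0|^2\big]\le Ch^2Z'.$$

On $\mathcal G$, we have $|\bar X'(V)-\mu'(x_0)|\le R(|\Xi-x_0|+h)^\beta$. Jensen's inequality under the probability weighted by $S'^m/Z'$ gives

$$\left|\frac{\mathbb E[S'^m\bar X'(V)]}{Z'}-\mu'(x_0)\right|\le CRh^\beta.$$

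The same bound holds without primes. By (D7), the two ratios differ by at most $(1+R)h^2$. Hence $|\mu(x_0)-\mu'(x_0)|\le CRh^\beta$. Hölder continuity extends this bound from $\mathcal X$ to $\mathcal V$. $\square$

### D.5 Construction of the estimator

We use the following form of minimum distance estimation [Yat85; DL01, Chapter 6]. Given $\mathcal N$ candidate laws and $n$ independent observations from $P$, one can select a candidate $\tilde P$ such that, with probability at least $1-1/n$,

$$d_{TV}(\tilde P,P)\le3\min_{\text{candidates }P'}d_{TV}(P',P)+C\sqrt{\frac{\log\mathcal N+\log n}{n}}.$$

The Hölder ball $\mathcal B$ has a supremum-norm net of radius $n^{-\beta/(2D)}$, contained in $\mathcal B$, with $\log\mathcal N\le CR^{D/\beta}\sqrt n$. Take the corresponding laws as candidates. By (B1), we obtain an estimator $\tilde\mu\in\mathcal B$ and a constant $c_0>0$ such that, for every $\mu\in\mathcal B$,

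$$d_{TV}(P_{\tilde\mu},P_\mu)\le n^{-c_0}$$

with probability at least $1-1/n$.

Choose $J=c_1\lambda_n$, with $c_1>0$ small. Then $R\le J$ for large $n$, and

$$C_5mJ\le2C_4C_5\frac{J^2}{\log J}\le4C_4C_5c_1^2L\le c_0L.$$

Lemmas D.3 and D.4 give

$$\mathbb P\big(\|\tilde\mu-\mu\|_\infty>CJh^\beta\big)\le e^{-J}+2/n.$$

Since $\|\tilde\mu\|_\infty\le R$ and $\mathbb E\|\mu\|_\infty^4<\infty$, Cauchy–Schwarz yields $\mathbb E\|\tilde\mu-\mu\|_\infty^2\le e^{-c\lambda_n}$.

If $\mu^*$ is a posterior draw, then $(\mu^*,Y)$ has the law of $(\mu,Y)$. Thus $\mathbb E\|\mu^*-\mu\|_\infty^2\le4\,\mathbb E\|\tilde\mu-\mu\|_\infty^2$.

The bounds on $\mathcal R_n^{\rm map}$ and $\mathcal R_n^{\rm reg}$ follow by using $\tilde\mu$ and its regional means $\tilde\eta_j$. Finally, put $\tilde\gamma_j=\mathbf 1\{\tilde\eta_j>\eta_0\}$. Since $\eta_j$ has a bounded density, for every $t>0$,

$$\mathbb P(\tilde\gamma_j\ne\gamma_j)\le\mathbb P(|\eta_j-\eta_0|\le t)+\mathbb P(|\tilde\eta_j-\eta_j|>t)\le Ct+t^{-2}e^{-c\lambda_n}.$$

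Taking $t=e^{-c\lambda_n/3}$ completes the proof of Theorem 3. $\square$

## Bibliography

- [AAT07] S. Allassonnière, Y. Amit, A. Trouvé. Towards a coherent statistical framework for dense deformable template estimation. *J. R. Stat. Soc. B* 69, 2007.
- [AF99] J. Ashburner, K. Friston. Nonlinear spatial normalization using basis functions. *Human Brain Mapping* 7, 1999.
- [ALSS25] O. Al-Ghattas, A. Little, D. Sanz-Alonso, M. Sweeney. Functional multi-reference alignment via deconvolution. arXiv:2506.12201.
- [APS18] E. Abbe, J. Pereira, A. Singer. Estimation in the group action channel. *ISIT*, 2018.
- [BG10] J. Bigot, S. Gadat. A deconvolution approach to estimation of a common shape in a shifted curves model. *Ann. Statist.* 38, 2010.
- [BG13] D. Bontemps, S. Gadat. Bayesian methods in the Shape Invariant Model (II). arXiv:1302.2044.
- [BKS15] B. Barak, J. Kelner, D. Steurer. Dictionary learning and tensor decomposition via the sum-of-squares method. *STOC*, 2015.
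- [BNR20] A. Bandeira, J. Niles-Weed, P. Rigollet. Optimal rates of estimation for multi-reference alignment. *Math. Stat. Learn.* 2, 2020.
- [Bog98] V. Bogachev. *Gaussian Measures*. AMS, 1998.
- [Boo89] F. Bookstein. Principal warps: thin-plate splines and the decomposition of deformations. *IEEE Trans. PAMI* 11, 1989.
- [BVW26] A. Burudgunte, P. Valiant, H. Wang. Quasipolynomial trace reconstruction. arXiv:2607.04073.
- [CT06] T. Cover, J. Thomas. *Elements of Information Theory*, 2nd ed. Wiley, 2006.
- [DJHS92] D. Donoho, I. Johnstone, J. Hoch, A. Stern. Maximum entropy and the nearly black object. *J. R. Stat. Soc. B* 54, 1992.
- [DL01] L. Devroye, G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.
- [DPA17] L. Devilliers, X. Pennec, S. Allassonnière. Inconsistency of template estimation with the Fréchet mean in quotient space. arXiv:1703.01232.
- [GV01] S. Ghosal, A. van der Vaart. Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Ann. Statist.* 29, 2001.
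- [HL19] M. Hirn, A. Little. Wavelet invariants for statistically robust multi-reference alignment. arXiv:1909.11062.
- [Kel10] M. Keller. *Selection of a Model of Cerebral Activity for fMRI Group Data Analysis*. PhD thesis, arXiv:1005.3225.
- [KM94] J. Kent, K. Mardia. The link between kriging and thin-plate splines. In *Probability, Statistics and Optimisation*. Wiley, 1994.
- [Mal12] S. Mallat. Group invariant scattering. *Comm. Pure Appl. Math.* 65, 2012.
- [MR03] H. Matzinger, S. Rolles. Reconstructing a random scenery observed with random errors along a random walk path. *Probab. Theory Related Fields* 125, 2003.
- [OAI26] OpenAI. Quantitative lower bounds for trace reconstruction. Preprint, github.com/openai/math, 2026.
- [PWB+19] A. Perry, J. Weed, A. Bandeira, P. Rigollet, A. Singer. The sample complexity of multireference alignment. *SIAM J. Math. Data Sci.* 1, 2019.
- [PZ17] Y. Peres, A. Zhai. Average-case reconstruction for the deletion channel: subpolynomially many traces suffice. *FOCS*, 2017.
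- [Riv91] V. Rivasseau. *From Perturbative to Constructive Renormalization*. Princeton University Press, 1991.
- [Rue99] D. Rueckert et al. Nonrigid registration using free-form deformations: application to breast MR images. *IEEE Trans. Med. Imaging* 18, 1999.
- [Šid67] Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. *J. Amer. Statist. Assoc.* 62, 1967.
- [Yat85] Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.* 13, 1985.
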